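\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\II}{\mathcal I}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A two-sided intrinsic Cram\'er-Rao bound on $SO(3)$\\ for attitude filtering with isotropic gyroscope and vector noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intrinsic Cram\'er-Rao bound of Bonnabel and Barrau on $SO(3)$ neglects third-order terms, and assumes an unbiased estimator and deterministic dynamics. We prove a version with no neglected term that holds for every estimator, when the initial attitude is uniformly distributed and the gyroscope has isotropic white noise. It is expressed through the solution $\Sigma$ of a Riccati recursion. For vector measurements with isotropic Gaussian noise, $\Sigma$ is the covariance returned by the Invariant EKF, and in this case we also prove a converse. Whenever $\Sigma$ is finite, the optimal nonlinear filter is unbiased and its error covariance lies between $(1-C\Tr\Sigma)\Sigma$ and $(1+C\Tr\Sigma)\Sigma$. The constant $C$ is absolute: it does not depend on the number of measurements, their times, the reference vectors or the noise levels. The order $\Tr\Sigma$ of the relative error cannot be improved.
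\end{abstract}

\section{Introduction}

We study how accurately the orientation $R\in SO(3)$ of a rigid body can be recovered from a gyroscope and a sequence of noisy observations. The error of an estimator $\hat R$ is the vector $\log(R\hat R^T)\in\RR^3$. Bonnabel and Barrau \cite{BB} bounded its covariance from below, up to third-order terms, and so recovered the bound of Smith \cite{Smith}. For a \emph{perfect} gyroscope and Gaussian vector measurements, they showed that the inverse Fisher matrix is the covariance computed by the Invariant Extended Kalman Filter (IEKF) of \cite{IEKF}. They asked for a bound that allows a noisy gyroscope and can still be computed online.

For a fixed parameter, the bound has since been extended to Lie groups \cite{BB2} and put in exact form \cite{Labsir,KC}. Recursive posterior bounds \cite{TMN} have been adapted to the circle \cite{NRT} and to Lie groups \cite{Chah}. These are lower bounds, and they leave open how close a filter can come to them. The classical results in that direction \cite{Picard} let the noise tend to zero under a detectability hypothesis, with constants that depend on the system.

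In Section \ref{sec:lower} we prove the inequality of \cite{BB} for an attitude driven by isotropic white noise and observed through arbitrary regular sensors. Once the covariance is averaged over a uniform initial attitude, nothing has to be assumed about the estimator. The neglected terms are replaced by an explicit fourth-order remainder, and a second form of the bound has no remainder and remains valid when the information is singular.

Section \ref{sec:upper} contains the main contribution. For vector measurements with isotropic Gaussian noise, the optimal filter reaches the bound $\Sigma$ in every direction, up to a relative error $C\Tr\Sigma$ with $C$ an absolute constant. This is the size of the curvature terms, and its order is optimal. So the bound is tight as soon as it is small. Individual measurements may be very noisy, the reference vectors may be almost parallel, and the attitude may have been unobservable during most of the past. To our knowledge, no converse with this uniformity was known for a noisy gyroscope. In Section \ref{sec:iekf} we identify $\Sigma$ with the IEKF covariance, which answers the question of \cite{BB} for isotropic noise.

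\section{An exact intrinsic Cram\'er-Rao bound on $SO(3)$}\label{sec:lower}

\subsection{The second-order bound}

Let $J$ be the intrinsic Fisher matrix of a family $p(X\mid R)$, and let $P$ be the error covariance of an unbiased estimator. Theorem 1 of \cite{BB} is the expansion of
\begin{equation}\label{BBbound}
P\succeq A_0J^{-1}A_0,\qquad A_0=I_3-\tfrac1{12}\big(\Tr(P)I_3-P\big),
\end{equation}
in which third moments of the error are discarded. The derivation also differentiates the logarithm under an integral, although the logarithm jumps across the rotations of angle $\pi$, which form the cut locus. We deal with both points while letting $R$ move at random.

\subsection{The bound for a randomly moving attitude}

\subsubsection{Preliminaries}

Write $x_\times y=x\times y$, and let $\exp(x)$ be the matrix exponential of $x_\times$. We denote by $|\cdot|$ the Euclidean or Frobenius norm, by $\langle\cdot,\cdot\rangle$ the Frobenius product, and by $\|\cdot\|$ the operator norm. We set $\|Z\|_p=(\E|Z|^p)^{1/p}$. For a function $g$ on $SO(3)$, let $D_vg(\eta)=\frac{d}{d\epsilon}\big|_{0}\,g(\exp(\epsilon v)\eta)$.

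For a rotation $\eta$, put $\xi=\log\eta$ and $\theta=|\xi|\le\pi$, with any measurable choice of $\xi$ when $\theta=\pi$. Define
\[
\gamma=\tfrac\theta2\cot\tfrac\theta2,\qquad
\alpha=\frac{1-\gamma}{\theta^2}=\sum_{j\ge1}\frac2{4\pi^2j^2-\theta^2},\qquad
w=\frac{\theta}{\sin(\theta/2)}\in[2,\pi].
\]
The series shows that $\alpha$ is a convex function of $\theta^2$, increasing from $1/12$ to $1/\pi^2$. For $\theta<\pi$ we have the standard formula
\begin{equation}\label{dlog}
D_v\log\eta=\Lambda(\xi)v,\qquad
\Lambda(\xi)=I_3-\tfrac12\xi_\times+\alpha\xi_\times^2=\gamma I_3+\alpha\xi\xi^T-\tfrac12\xi_\times .
\end{equation}

The attitude follows the Stratonovich equation
\begin{equation}\label{dyn}
dR_t=R_t\circ\big(\omega(t)\,dt+\sqrt{q(t)}\,dB_t\big)_\times .
\end{equation}
Here $\omega$ and $q\ge0$ are known and locally integrable, $B$ is a standard Brownian motion in $\RR^3$, and $R_0$ is uniform (Haar distributed) and independent of $B$. At times $0=t_0\le t_1\le\dots\le t_n$ we record $X=(X_1,\dots,X_n)$. Given the trajectory, the $X_k$ are independent with densities $p_k(\cdot\mid R_{t_k})$. We assume that $R\mapsto\sqrt{p_k(\cdot\mid R)}$ is $C^1$ with values in $L^2$. The score $\ell_k$ is defined by $D_vp_k=(v\cdot\ell_k)p_k$. It is centered, and its covariance $J_k(R)$ is the intrinsic Fisher matrix of \cite{BB}.

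The parameter is the current attitude $R=R_{t_n}$. Put $q_k=\int_{t_{k-1}}^{t_k}q$ and $\tau_k=q_{k+1}+\dots+q_n$, so that $\tau_1\ge\dots\ge\tau_n=0$. Let $\Omega_t$ solve $\dot\Omega=\Omega\,\omega_\times$ with $\Omega_{t_n}=I_3$. Then $R_t\Omega_t^T$ solves \eqref{dyn} with $\omega=0$ and with the Brownian motion $\int\Omega\,dB$. It is thus a time-changed Brownian motion on $SO(3)$, which is stationary and reversible and has a bi-invariant generator. Reading it backwards gives
\begin{equation}\label{back}
R_{t_k}=U_{\tau_k}^TR\,\Omega_{t_k},\qquad dU_\tau=U_\tau\circ(d\beta_\tau)_\times,\qquad U_0=I_3,
\end{equation}
where $R$ is uniform and $\beta$ is a standard Brownian motion independent of $R$. We write $\E_R$ and $\mathbf P_R$ for the model \eqref{back} with $R$ fixed, and $\E$ for the full expectation.

\subsubsection{Main result}

\begin{dfn}
Let $J_k=\E J_k(R_{t_k})$. The information matrix $\II=\II_n$ is given by
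\begin{equation}\label{ric}
\II_0=0,\qquad \II_k=\II_{k-1}(I_3+q_k\II_{k-1})^{-1}+J_k .
\end{equation}
If $\II$ is invertible we set $\Sigma=\II^{-1}$ and $T=\Tr\Sigma$. Otherwise $T=\infty$.
\end{dfn}

For an estimator $\hat R(X)$, let $\eta=R\hat R^T$ and $\xi=\log\eta$, and put
\[
b=\E\xi,\qquad P=\E\,\xi\xi^T,\qquad A=\E\Lambda(\xi).
\]

\begin{thm}\label{thm:lower}
In the model above, every estimator satisfies the following.
\begin{enumerate}
\item[(a)] If $\II$ is invertible, then $P\succeq\tilde A\Sigma\tilde A^T$, where
\begin{equation}\label{Atilde}
\tilde A=I_3-\tfrac12b_\times-\tfrac1{12}\big(\Tr(P)I_3-P\big)+\Delta,\qquad \|\Delta\|\le\frac5{\pi^4}\,\E|\xi|^4 .
\end{equation}
\item[(b)] Whether or not $\II$ is invertible,
\begin{equation}\label{exact}
P\succeq A(\II+I_3)^{-1}A^T .
\end{equation}
Consequently $\Tr P\ge(1/T+5/4)^{-1}$. If $b=0$, then also $P\succeq(1-\frac18\Tr P)_+^2\,(\II+I_3)^{-1}$.
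\item[(c)] Fix $R$, and define $J_k,\II,P,A$ with $\E_R$ in place of $\E$. Suppose that $\II$ is invertible, that $\hat R$ is unbiased in a neighborhood of $R$, and that $\mathbf P_R(\theta>\pi-\epsilon)=o(\epsilon)$. Then $P\succeq A\Sigma A^T$, and $A$ has the form \eqref{Atilde} with $b=0$.
\end{enumerate}
\end{thm}

For $n=1$, part (c) is \eqref{BBbound} with its remainder and its cut-locus hypothesis made explicit. In (a) and (b) the matrix $P$ is averaged over $R$. It equals the covariance at each $R$ when the law of the error does not depend on $R$, and its trace never exceeds the worst-case mean squared error.

\subsection{Application to Wahba's problem}

We first illustrate the statement. Take $q=0$ and $\omega=0$, and let $X_k$ be Gaussian with mean $R^Td_k$ and covariance $\sigma_k^2I_3$. Then
\[
\II=\sum_k\sigma_k^{-2}\big(|d_k|^2I_3-d_kd_k^T\big).
\]
By (b), every estimator has a worst-case mean squared error of at least $(1/T+5/4)^{-1}$, at every noise level.

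The cut locus cannot be ignored here. A uniform random guess is unbiased at every $R$, and it has $A=\frac23I_3$ and a bounded $P$. It therefore violates $P\succeq A\Sigma A^T$ when the $\sigma_k$ are large. This limitation of intrinsic bounds at high noise is discussed in \cite{Boumal}. Inequality \eqref{exact} shows that adding $I_3$ to the information always suffices to account for it.

\subsection{Proof of Theorem \ref{thm:lower}}

The minimum over $x$ of $x^T\II_{k-1}x+|v-x|^2/q_k$ is $v^T\II_{k-1}(I_3+q_k\II_{k-1})^{-1}v$, where $x=v$ is imposed if $q_k=0$. By induction,
\begin{equation}\label{var}
v^T\II v=\min_{h(0)=v}\Big\{\int_0^\infty|h'|^2d\tau+\sum_kh(\tau_k)^TJ_kh(\tau_k)\Big\}.
\end{equation}
The minimizer $h$ is unique, piecewise affine, constant after $\tau_1$, and linear in $v$. Using it, define
\begin{equation}\label{zeta}
\zeta_v=-\int_0^\infty h'\cdot d\beta-\sum_kh(\tau_k)\cdot\ell_k(X_k,R_{t_k}).
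\end{equation}
Given the trajectory, the scores are independent and centered. Hence $\E\zeta_v^2=v^T\II v$.

\begin{lem}\label{lem:ibp}
Uniformly in $R$ and in measurable $f$ with $|f|\le1$,
\begin{equation}\label{shift}
\E_{\exp(-\epsilon v)R}\,f(X)=\E_R\big[f(X)(1+\epsilon\zeta_v)\big]+o(\epsilon).
\end{equation}
Moreover $\E[\zeta_v\mid X]=0$. If $g$ is bounded, measurable and uniformly Lipschitz along the curves $\epsilon\mapsto\exp(\epsilon v)\eta$, then
\begin{equation}\label{ibp}
\E\,D_vg(\eta)=\E\big[g(\eta)\zeta_v\big].
\end{equation}
\end{lem}

\begin{proof}
Let $U^\epsilon_\tau=\exp(\epsilon v)U_\tau\exp(-\epsilon h(\tau))$. Then $U_0^\epsilon=I_3$ and
\[
dU^\epsilon=U^\epsilon\circ\big(\exp(\epsilon h)\,d\beta+c_\epsilon\,d\tau\big)_\times,
\]
where $c_\epsilon=-\epsilon h'+O(\epsilon^2)$ is deterministic and vanishes after $\tau_1$. The process $\int\exp(\epsilon h)\,d\beta$ is a standard Brownian motion. By the Cameron-Martin formula, the law of $U^\epsilon$ has density $L_\epsilon=e^{\int c_\epsilon\cdot d\beta-\frac12\int|c_\epsilon|^2}$ with respect to that of $U$. Since $U_\tau^T\exp(-\epsilon v)=\exp(-\epsilon h(\tau))(U^\epsilon_\tau)^T$, the left side of \eqref{shift} equals
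\[
\E_R\Big[L_\epsilon\int f(x)\prod_kp_k\big(x_k\mid\exp(-\epsilon h(\tau_k))R_{t_k}\big)\,dx\Big].
\]
In $L^1$ we have $L_\epsilon=1-\epsilon\int h'\cdot d\beta+o(\epsilon)$. Each $p_k$ is a $C^1$ map from a compact group to $L^1$. This proves \eqref{shift}.

Integrating \eqref{shift} over $R$ gives $\E[f(X)\zeta_v]=0$, by invariance of the Haar measure. Doing the same with $f(x)=g(R\hat R(x)^T)$ gives
\[
\E\,g(\exp(\epsilon v)\eta)=\E\big[g(\eta)(1+\epsilon\zeta_v)\big]+o(\epsilon).
\]
The law of $R$ given $X$ has a density, so $\eta$ has one too, and $D_vg(\eta)$ exists almost surely. Dominated convergence yields \eqref{ibp}.
\end{proof}

We will use the following fact. If $K\succ0$ and $u^TMv\le(u^TPu)^{1/2}(v^TKv)^{1/2}$ for all $u,v$, then $P\succeq MK^{-1}M^T$. To see it, take $v=K^{-1}M^Tu$.

\medskip\noindent\emph{Part (a).} Let $\rho=(\theta/\pi)^4$ and $\Phi(\eta)=(1-\rho)\xi$. This map vanishes on the cut locus and is Lipschitz on $SO(3)$. We have $D_v\Phi=\tilde\Lambda v$ with
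\begin{equation}\label{dphi}
\tilde\Lambda=(1-\rho)\Lambda(\xi)-4\rho\,\xi\xi^T/\theta^2 .
\end{equation}
Put $\tilde A=\E\tilde\Lambda$. By \eqref{ibp} and the Cauchy-Schwarz inequality,
\[
u^T\tilde Av=\E[(u\cdot\Phi)\zeta_v]\le(u^TPu)^{1/2}(v^T\II v)^{1/2},
\]
so $P\succeq\tilde A\Sigma\tilde A^T$. The matrix $\tilde\Lambda-(I_3-\frac12\xi_\times+\frac1{12}\xi_\times^2)$ multiplies $\xi$ by $-5\rho$ and preserves $\xi^\perp$. On $\xi^\perp$ the norm of $\Lambda$ is $w/2$. By convexity of $\alpha$, the norm of our matrix on $\xi^\perp$ is therefore at most
\[
(\alpha-\tfrac1{12})\theta^2+\rho w/2\le(1-\tfrac{\pi^2}{12}+\tfrac\pi2)\rho\le5\rho .
\]
Since $\E\xi_\times^2=P-\Tr(P)I_3$, this gives \eqref{Atilde}.

\medskip\noindent\emph{Part (b).} Fix $u$ and $v\ne0$. Let $(Q_0,\vec Q)$ be a unit quaternion representing $\eta$, and let $f=u\cdot\vec Q$. Dots denote derivatives along $\epsilon\mapsto\exp(\epsilon v)\eta$, the quaternion being lifted continuously. Then $\ddot f=-|v|^2f/4$. We can thus write
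\[
\dot f=r\cos\varphi,\qquad \tfrac12|v|f=r\sin\varphi,\qquad r\ge0,\quad\dot r=0,\quad\dot\varphi=\tfrac12|v| .
\]
When $r=0$ we take $\varphi=0$, and all terms in the next two displays vanish.

Set $g=wf\cos\varphi$. Changing the sign of the quaternion changes the signs of both $f$ and $\cos\varphi$. So $g$ is a function of $\eta$, and it satisfies the hypotheses of Lemma \ref{lem:ibp}. For $\theta<\pi$ choose $Q_0>0$, so that $wf=u\cdot\xi$. Differentiating gives
\[
u^T\Lambda v=wr\cos\varphi+\dot wf,\qquad
D_vg=wr-|v|(u\cdot\xi)\sin\varphi+\dot wf\cos\varphi .
\]
Also $|\dot w|=\alpha\theta|\dot\theta|w\le|v|w/\pi$, whence $|\dot wf|\le2wr/\pi$. Therefore
\[
D_vg+|v|(u\cdot\xi)\sin\varphi-u^T\Lambda v=(wr-\dot wf)(1-\cos\varphi)\ge0 .
\]
Taking expectations and using \eqref{ibp},
\[
u^TAv\le\E\big[(u\cdot\xi)(\zeta_v\cos\varphi+|v|\sin\varphi)\big]\le(u^TPu)^{1/2}\big(v^T\II v+|v|^2\big)^{1/2}.
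\]
This proves \eqref{exact}.

Let $K=(\II+I_3)^{-1}$, so that $\Tr K\ge(1+1/T)^{-1}$. By \eqref{dlog}, the symmetric part of $A$ is at least $(\E\gamma)I_3$, and $\E\gamma\ge1-\Tr P/\pi^2\ge0$. Hence $|Ay|\ge(\E\gamma)|y|$ for all $y$, and
\[
\Tr P\ge(\E\gamma)^2\Tr K\ge(1-2\Tr P/\pi^2)(1+1/T)^{-1}.
\]
The trace bound follows because $1+2/\pi^2<5/4$.

If $b=0$, then $A=(\E\gamma)I_3+P/12+N$ with $0\preceq N\preceq(\pi^{-2}-\frac1{12})P$. The matrix $P$ is invertible because $\eta$ has a density. The least singular value of
\[
P^{-1/2}AP^{1/2}=(\E\gamma)I_3+P/12+(P^{-1/2}NP^{-1/2})P
\]
is at least $1-(2\pi^{-2}-\frac1{12})\Tr P\ge1-\frac18\Tr P$. Now \eqref{exact} says that $\|P^{-1/2}AK^{1/2}\|\le1$. It follows that $(1-\frac18\Tr P)_+\|P^{-1/2}K^{1/2}\|\le1$, which is the last claim of (b).

\medskip\noindent\emph{Part (c).} Build $h$ and $\zeta_v$ from the new matrices $J_k$. Then $\E_R\zeta_v^2=v^T\II v$, and the proof of \eqref{shift} is unchanged. By unbiasedness and \eqref{shift},
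\[
0=\E_R\big[\log(\exp(-\epsilon v)\eta)(1+\epsilon\zeta_v)\big]+o(\epsilon)=\epsilon\big(\E_R[\xi\zeta_v]-Av\big)+o(\epsilon).
\]
In the second equality we discarded the event $\theta\ge\pi-|\epsilon v|$, which has probability $o(\epsilon)$, and applied \eqref{dlog} and dominated convergence on its complement. The Cauchy-Schwarz inequality gives $P\succeq A\Sigma A^T$. The expansion of $A$ follows from $0\le(\alpha-\frac1{12})\theta^2\le\rho$. \qed

\subsection{Links with other intrinsic and posterior bounds}

For $q=0$, the inequality in (c) is the exact bound of \cite{Labsir} and \cite[Theorem 1]{KC}. Averaging over the parameter in order to dispense with unbiasedness is the idea of van Trees, carried to manifolds in \cite{Jupp,Bouchard}. Shifting a whole trajectory goes back to Bobrovsky and Zakai \cite{BZ}, and \eqref{ric} has the form of the recursion of \cite{TMN} for a random walk. Periodic test functions are a familiar tool on the circle, see e.g.\ \cite{NRT}. Theorem \ref{thm:lower} combines these ideas so as to keep the exact logarithmic error and the curvature term of \eqref{BBbound}, with no hypothesis at the cut locus in (a) and (b).

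\section{Application to attitude filtering with a noisy gyroscope}\label{sec:upper}

We now observe \eqref{dyn} through the vector measurements
\begin{equation}\label{meas}
X_k=R_{t_k}^T(d_k+\nu_k).
\end{equation}
The vectors $d_k\in\RR^3$ are known and arbitrary. The $\nu_k$ are independent $\mathcal N(0,I_3)$ vectors, independent of the trajectory. By isotropy this is the same as adding the noise in the body frame, and a noise level $\sigma_k$ is obtained by dividing $X_k$ and $d_k$ by $\sigma_k$. Here $J_k=|d_k|^2I_3-d_kd_k^T$. By \eqref{back}, the record $X$ is equivalent to
\[
Y_k=\Omega_{t_k}X_k=R^TU_{\tau_k}(d_k+\nu_k),\qquad k=1,\dots,n .
\]
Let $J(R)$ be the intrinsic Fisher matrix of the whole record with respect to $R$.

The \emph{optimal filter} $\hat R^*(Y)$ is a measurable minimizer of $Q\mapsto\E[\,|\log(RQ^T)|^2\mid Y]$. When $\II$ is invertible, we break ties as follows. In that case $n\ge2$, and the Gram-Schmidt process applied to $Y_1,Y_2$ almost surely defines a rotation $O$. We select a minimizer for the data $O^TY$ and multiply it on the right by $O^T$. The model is invariant under $(R,Y)\mapsto(RQ,Q^TY)$, so the result is a minimizer for $Y$, and $\hat R^*(Q^TY)=\hat R^*(Y)Q$. The error is then a function of $RY$, whose law does not depend on $R$.

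\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for the system \eqref{dyn}, \eqref{meas}, for all $n$, $t_k$, $d_k$, $\omega$ and $q$.
\begin{enumerate}
\item[(a)] For every $R$, $\ \II-CI_3\preceq J(R)\preceq\II$.
\item[(b)] If $\II$ is invertible, then $\hat R^*$ is unbiased at every $R$, and its error covariance $P^*$ satisfies
\begin{equation}\label{two}
(1-CT)\,\Sigma\preceq P^*\preceq(1+CT)\,\Sigma .
\end{equation}
Moreover, there is a random vector $Z\sim\mathcal N(0,\Sigma)$ such that the error $\xi$ of $\hat R^*$ satisfies $\E|\Sigma^{-1/2}(\xi-Z)|^2\le CT$.
\item[(c)] If $\II$ is invertible, then
\[
\Big|\inf_{\hat R}\sup_R\E_R|\log(R\hat R^T)|^2-T\Big|\le CT^2 .
\]
The right side cannot be replaced by a function of $T$ that is $o(T^2)$ as $T\to0$.
\end{enumerate}
\end{thm}

The proof compares two trajectories that explain the same data. We cut the past into intervals on which the minimizer in \eqref{var} loses half of its length. On each interval one linearization is enough, and the resulting errors decrease geometrically. From now on $C$ denotes absolute constants, and $C_p$ denotes constants that depend only on $p\ge2$.

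\subsection{Properties of the Riccati recursion}

For $s\ge0$ define the matrix $\II(s)$ by
\begin{equation}\label{vars}
|y|_{\II(s)}^2:=y^T\II(s)y=\min_{h(s)=y}\Big\{\int_s^\infty|h'|^2+\sum_{\tau_k\ge s}|h(\tau_k)\times d_k|^2\Big\}.
\end{equation}
Thus $\II(0)=\II$. As in \eqref{ric}, $\II(s)$ is obtained from $0$ by adding matrices $J_k$ and applying maps $f_r(M)=M(I_3+rM)^{-1}$ with $r\ge0$.

Let $\mathcal L(S)=\Tr(S)I_3-S$, so that $J_k=\mathcal L(d_kd_k^T)$. The matrices $\mathcal L(S)$ with $S\succeq0$ form a convex cone, consisting of the symmetric matrices whose eigenvalues satisfy the three triangle inequalities. The function $z\mapsto z/(1+rz)$ is increasing and subadditive on $[0,\infty)$, so $f_r$ preserves this cone. Hence there are vectors $c_1(s),c_2(s),c_3(s)$ with
\begin{equation}\label{inertia}
|y|_{\II(s)}^2=\sum_l|y\times c_l(s)|^2 .
\end{equation}
By the Jacobi identity, it follows that
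\begin{equation}\label{cross}
|x\times y|_\II\le|x|\,|y|_\II+|y|\,|x|_\II .
\end{equation}

Fix $v\ne0$ and let $h$ be the minimizer in \eqref{var}. Its restriction to $[s,\infty)$ is optimal in \eqref{vars}. The Euler-Lagrange equation reads
\[
-h'=\lambda\ \text{ a.e.},\qquad\lambda(\tau):=\sum_{\tau_k\ge\tau}J_kh(\tau_k)=\II(\tau)h(\tau).
\]
Put $g_k=h(\tau_k)\times d_k$. Then \eqref{zeta} becomes
\[
\zeta_v=\int_0^\infty\lambda\cdot d\beta+\sum_kg_k\cdot\nu_k,
\]
and we set
\[
V(\tau)=h(\tau)\cdot\lambda(\tau)=\int_\tau^\infty|\lambda|^2+\sum_{\tau_k\ge\tau}|g_k|^2 .
\]
The path $h$ never vanishes. Indeed $h(\tau)=0$ would give $\lambda(\tau)=0$, and solving the equation back to $0$ would give $v=0$. So we may write
\[
h=am,\quad a>0,\quad|m|=1,\qquad\lambda=\mu m+\lambda_\perp,\quad\lambda_\perp\perp m .
\]
Then $\mu=V/a\ge0$, $a'=-\mu$ and $m'=-\lambda_\perp/a$. Between measurements $\mu'=-|\lambda_\perp|^2/a$, and measurement $k$ makes $\mu$ drop by $a|m\times d_k|^2$. Thus, for $\tau\le t$,
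\begin{equation}\label{mu}
\mu(\tau)=\mu(t)+\int_\tau^t\frac{|\lambda_\perp|^2}a+\sum_{\tau\le\tau_k<t}a(\tau_k)|m(\tau_k)\times d_k|^2 .
\end{equation}
In particular $\mu$ is nonincreasing, so $\tau\mu(\tau)\le\int_0^\tau\mu\le|v|$. Since $V=a\mu=-(a^2/2)'$, we obtain
\begin{equation}\label{decay}
V(\tau)\le\frac{a(\tau)}{|v|}\,|v|_\II^2,\qquad\tau V(\tau)\le a(\tau)|v|,\qquad\int_\tau^\infty V\le\tfrac12a(\tau)^2 .
\end{equation}

\begin{lem}\label{lem:block}
Let $s<t$ satisfy $a(t)\ge a(s)/2$. For $\tau\in[s,t]$ put
\[
M(\tau)=\sum_{\tau\le\tau_k<t}g_kd_k^T+\sum_l\big(h(t)\times c_l(t)\big)c_l(t)^T .
\]
Then, for all $y\in\RR^3$,
\[
\langle M(\tau),y_\times\rangle=\lambda(\tau)\cdot y,\qquad|M(\tau)|\le3|\lambda(\tau)|,\qquad|M(\tau)y_\times|\le3\sqrt{V(\tau)}\,|y|_{\II(\tau)} .
\]
\end{lem}

\begin{proof}
The first claim follows from $\langle(h\times d)d^T,y_\times\rangle=y^T\mathcal L(dd^T)h$ and \eqref{inertia}.

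For the second, let $d_\perp$ be the component of $d$ orthogonal to $m$. Then
\[
(h\times d)d^T=\big((\mathcal L(dd^T)h)\times m\big)m^T+(h\times d)d_\perp^T,
\]
and the last term has norm $a|m\times d|^2$. Apply this to every term of $M(\tau)$, and let $\Gamma=(\lambda\times m)m^T$. The first parts add up to $\Gamma(t)$ plus the drops of $\Gamma$ at the measurement times in $[\tau,t)$. This sum equals $\Gamma(\tau)+\int_\tau^t\Gamma'$, where $\Gamma'$ is the derivative between measurements. The second parts have total norm at most $\mu(t)$ plus the sum in \eqref{mu}. Furthermore
\[
|\Gamma'|\le\frac{\mu|\lambda_\perp|+|\lambda_\perp|^2}a\le\frac{\mu^2+3|\lambda_\perp|^2}{2a},\qquad
\int_\tau^t\frac{\mu^2}a\le\mu(\tau)\ln\frac{a(\tau)}{a(t)}\le\mu(\tau)\ln2 .
\]
By \eqref{mu}, we conclude that $|M(\tau)|\le|\lambda(\tau)|+\frac12(3+\ln2)\mu(\tau)\le3|\lambda(\tau)|$.

For the third, let $z$ be the minimizer in \eqref{vars} with $z(\tau)=y$. Summation by parts gives
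\[
M(\tau)y_\times=\sum_{\tau\le\tau_k<t}g_kd_k^Tz(\tau_k)_\times+M(t)z(t)_\times-\int_\tau^tMz'_\times .
\]
The norm of the right side is at most
\[
\sum_{\tau\le\tau_k<t}|g_k|\,|z(\tau_k)\times d_k|+\sqrt{V(t)}\,|z(t)|_{\II(t)}+3\int_\tau^t|\lambda|\,|z'| .
\]
The Cauchy-Schwarz inequality finishes the proof.
\end{proof}

\subsection{Two trajectories with the same measurements}

Let $(R,U,\nu)$ and $(\bar R,\bar U,\bar\nu)$ be two copies of the model, defined on one probability space, that produce the same $Y$. We only use that $(U,\nu)$ and $(\bar U,\bar\nu)$ each have the law described above; their joint law is otherwise arbitrary. Bars refer to the second copy, and every stochastic integral is taken within a single copy. Define
\[
G(\tau)=U_\tau^TR\bar R^T\bar U_\tau,\qquad x(\tau)=\log G(\tau).
\]
For a fixed $s$, let $W_\tau=e^{\tau-s}U_s^TU_\tau$. Then $W_s=I_3$ and, in It\^o form, $dW=W(d\beta)_\times$. For $\tau\in[s,s+1]$ we have $\|W_\tau\|\le e$, and the Burkholder-Davis-Gundy (BDG) inequality gives $\|W_\tau-I_3\|_p\le C_p\sqrt{\tau-s}$. The definitions and the equality of the data give, for $\tau,\tau_k\ge s$,
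\begin{equation}\label{same}
G(s)\bar W_\tau=W_\tau G(\tau),\qquad G(s)\bar W_{\tau_k}(d_k+\bar\nu_k)=W_{\tau_k}(d_k+\nu_k).
\end{equation}

\begin{lem}\label{lem:crude}
For every $s\ge0$, $\ \big\|\,|x(s)|_{\II(s)}\big\|_p\le C_p$.
\end{lem}

\begin{proof}
In this proof all sums run over $s\le\tau_k\le s+1$. Let $\II^\flat$ be the matrix defined by \eqref{vars} with only these measurements, and define $S\succeq0$ by
\begin{equation}\label{S}
y^TSy=\min_{z(s)=y}\Big\{\int_s^{s+1}|z'|^2+\sum(z(\tau_k)\cdot d_k)^2\Big\}.
\end{equation}
The matrix $S$ is produced by the same recursion as $\II^\flat$, with $d_kd_k^T$ in place of $J_k$. The map $f_r$ is monotone for $\preceq$, and subadditivity gives $f_r(\mathcal L(M))\preceq\mathcal L(f_r(M))$ for $M\succeq0$. By induction, $\II^\flat\preceq\mathcal L(S)$.

Next let $\chi(\tau)=(1+s-\tau)_+$. On $[s,s+1]$, every path $z$ satisfies $|(\chi z)'|^2=\chi^2|z'|^2-(\chi|z|^2)'$. Taking $z$ optimal for $\II^\flat$ and using $\chi z$ in \eqref{vars}, we get $\II(s)\preceq\II^\flat+I_3$. Therefore
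\begin{equation}\label{compare}
\II(s)\preceq\mathcal L(S)+I_3 .
\end{equation}

Let $y$ be a unit eigenvector of $S$ with eigenvalue $\sigma>0$. Let $z$ be the minimizer in \eqref{S}, and put $r_k=z(\tau_k)\cdot d_k$. The Euler-Lagrange equation gives $-z'(\tau)=\sum_{\tau_k\ge\tau}r_kd_k$ and $\sum r_kd_k=Sy=\sigma y$. Thus
\[
\sum r_kW_{\tau_k}(d_k+\nu_k)=\sigma y+N,\qquad N=-\int_s^{s+1}(dW)\,z'+\sum r_kW_{\tau_k}\nu_k .
\]
By BDG, and because the last sum is Gaussian given $U$, we have $\|N\|_p\le C_p\sqrt\sigma$. The same holds for $\bar N$. By \eqref{same},
\[
\sigma\,(G(s)-I_3)y=N-G(s)\bar N .
\]
Since $|x\times y|\le\frac\pi2|(\exp(x)-I_3)y|$ for $|x|\le\pi$, this gives $\|\sqrt\sigma\,x(s)\times y\|_p\le C_p$. The sum of $\sigma|x\times y|^2$ over an orthonormal eigenbasis of $S$ is $x^T\mathcal L(S)x$. We conclude with \eqref{compare} and $|x(s)|\le\pi$.
\end{proof}

\begin{prop}\label{prop:couple}
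For every $v\in\RR^3$,
\[
\big\|v^T\II\,x(0)-(\zeta_v-\bar\zeta_v)\big\|_2\le C\delta,\qquad\text{where }\ \delta=|v|+|v|_\II\,\|x(0)\|_4 .
\]
\end{prop}

\begin{proof}
Assume $v\ne0$. For $\tau\le1$, the triangle inequality on $SO(3)$ gives $\|x(\tau)\|_4\le\|x(0)\|_4+C\sqrt\tau$. With \eqref{decay}, this yields
\begin{equation}\label{geom}
\sqrt{V(\tau)}\,\big(\|x(\tau)\|_4+\sqrt\tau\big)+a(\tau)\le C\delta\sqrt{a(\tau)/|v|}\,.
\end{equation}

Take $0\le s<t\le1$ with $a(t)\ge a(s)/2$, and let $M$ be as in Lemma \ref{lem:block}. With sums over $s\le\tau_k<t$, define
\[
H=\sum g_k\big(W_{\tau_k}(d_k+\nu_k)\big)^T+M(t)W_t^T .
\]
Then $H=M(s)+N$, where
\[
N=\int_s^tM\,dW^T+\sum g_k(W_{\tau_k}\nu_k)^T .
\]
By \eqref{same}, $\bar HG(s)^T-H=M(t)(G(t)-I_3)^TW_t^T$. Taking traces, we obtain the exact identity
\begin{equation}\label{id}
\langle M(s),G(s)-I_3\rangle-\big\langle M(t),W_t(G(t)-I_3)\big\rangle=\Tr N-\Tr\bar N-\langle\bar N,G(s)-I_3\rangle .
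\end{equation}
We estimate its terms in turn.

\emph{The last term.} BDG and $|M|\le3|\lambda|$ give $\|\bar N\|_4\le C\sqrt{V(s)}$. So this term has $L^2$ norm at most $C\sqrt{V(s)}\,\|x(s)\|_4$.

\emph{The traces.} We have
\[
\Tr N=\int_s^t\langle M,W(d\beta)_\times\rangle+\sum g_k\cdot W_{\tau_k}\nu_k .
\]
Replacing $W$ by $I_3$ turns this into $\zeta^{s,t}:=\int_s^t\lambda\cdot d\beta+\sum g_k\cdot\nu_k$. By the It\^o isometry and \eqref{decay},
\[
\|\Tr N-\zeta^{s,t}\|_2^2\le C\int_s^t(\tau-s)|\lambda|^2d\tau+C\sum(\tau_k-s)|g_k|^2\le C\int_s^\infty V\le Ca(s)^2 .
\]
The same holds for the second copy.

\emph{The left side.} Write $W_t(G(t)-I_3)=(I_3+L)\,x(t)_\times$ with $|L|\le C(|x(t)|+|W_t-I_3|)$. By Lemma \ref{lem:block},
\[
\big|\langle M(t),W_t(G(t)-I_3)\rangle-\lambda(t)\cdot x(t)\big|\le|L|\,|M(t)x(t)_\times|\le3|L|\sqrt{V(t)}\,|x(t)|_{\II(t)} .
\]
By H\"older's inequality and Lemma \ref{lem:crude}, the $L^2$ norm of this quantity is at most $C\sqrt{V(t)}(\|x(t)\|_4+\sqrt t)$. The term at $s$ is treated in the same way, with $W_s=I_3$.

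Inserting these estimates in \eqref{id} and using \eqref{geom}, we find
\begin{equation}\label{step}
\big\|\lambda(s)\cdot x(s)-\lambda(t)\cdot x(t)-(\zeta^{s,t}-\bar\zeta^{s,t})\big\|_2\le C\delta\sqrt{a(s)/|v|}\,.
\end{equation}

Now cut $[0,1]$ at the first times at which $a$ equals $|v|/2,|v|/4,\dots$. There are finitely many of them, since $a(1)>0$. The sum of the bounds \eqref{step} over the resulting intervals is at most $C\delta\sum_{j\ge0}2^{-j/2}$. The terms $\lambda\cdot x$ telescope, and $\lambda(0)=\II v$.

There remain $\lambda(1)\cdot x(1)$ and the parts of $\zeta_v$ and $\bar\zeta_v$ that come from $[1,\infty)$. Each of the latter has variance $V(1)$, and $|\lambda(1)\cdot x(1)|\le\sqrt{V(1)}\,|x(1)|_{\II(1)}$. By \eqref{decay}, $V(1)\le|v|^2$. With Lemma \ref{lem:crude}, all three terms have $L^2$ norm at most $C|v|$.
\end{proof}

\subsection{The intrinsic Fisher matrix: proof of Theorem \ref{thm:upper}(a)}

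Fix $R$. The density of $Y$ is smooth and positive. By \eqref{shift}, its logarithmic derivative in the direction $v$ is $-\E_R[\zeta_v\mid Y]$. Take $\bar R=R$, and let $(U,\nu)$ and $(\bar U,\bar\nu)$ be independent draws from the conditional law of $(U,\nu)$ given $Y$ under $\mathbf P_R$. Then
\[
v^T\big(\II-J(R)\big)v=\E_R\operatorname{Var}_R(\zeta_v\mid Y)=\tfrac12\|\zeta_v-\bar\zeta_v\|_2^2 .
\]
Here $x(0)=0$, so Proposition \ref{prop:couple} places this quantity between $0$ and $C|v|^2$. \qed

\subsection{The optimal filter: proof of Theorem \ref{thm:upper}(b) and (c)}

Let $R$ be uniform, and let $\xi=\log(R\hat R^{*T})$. The posterior law of $R$ has a density. The function $\theta^2$ is Lipschitz, with gradient $2\xi$ off the cut locus. Hence the first-order condition for $\hat R^*$ is
\begin{equation}\label{foc}
\E[\xi\mid Y]=0 .
\end{equation}
Since the law of $\xi$ does not depend on $R$, the filter is unbiased at every $R$. The minimal posterior loss is at most its average over a uniform $Q$, which is $\pi^2/3+2$. As $\gamma\ge1-\theta^2/\pi^2$, it follows that
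\[
\gamma_Y:=\E[\gamma\mid Y]\ge\tfrac23-\tfrac2{\pi^2}>\tfrac25 .
\]
Define $Z$ by $v^T\II Z=\zeta_v$ for all $v$. Then $Z\sim\mathcal N(0,\Sigma)$, and $\E[Z\mid Y]=0$ by Lemma \ref{lem:ibp}. We shall use repeatedly that $|y|\le\sqrt T\,|y|_\II$.

\medskip\noindent\emph{Moments of the error.} Let the two copies be independent draws from the law of $(R,U,\nu)$ given $Y$, and put $x=x(0)$. Lemma \ref{lem:crude} gives $\|\,|x|_\II\|_p\le C_p$, hence $\|x\|_4\le C\sqrt T$. Applying Proposition \ref{prop:couple} to a basis that is orthonormal for $|\cdot|_\II$, we get
\begin{equation}\label{xZ}
\big\|\,|x-(Z-\bar Z)|_\II\big\|_2\le C\sqrt T .
\end{equation}
We have $\exp(x)=\eta\bar\eta^T$, and $\eta$ is represented by the unit quaternion $(2\gamma,\xi)/w$. The vector part of the quaternion product gives
\[
\kappa x=\bar\gamma\xi-\gamma\bar\xi-\tfrac12\xi\times\bar\xi,\qquad\kappa=\pm\frac{w(\theta)w(\bar\theta)}{2w(|x|)} .
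\]
The sign is $+$ when $\theta+\bar\theta<\pi$, and $|x|\le\theta+\bar\theta$. Thus $|\kappa|\le C$ and $|\kappa-1|\le C(\theta+\bar\theta)$.

Let $\E'$ denote the conditional expectation given the first copy. By \eqref{foc} we have $\E'\bar\xi=0$, so that
\begin{equation}\label{lin}
\gamma_Y\,\xi=\E'[\kappa x].
\end{equation}
Since $\gamma_Y>2/5$, this proves
\begin{equation}\label{mom}
\big\|\,|\xi|_\II\big\|_p\le C_p,\qquad\|\theta\|_p\le C_p\sqrt T .
\end{equation}

\medskip\noindent\emph{Gaussian approximation.} Since $\E'\bar Z=0$, identity \eqref{lin} can be written
\[
\xi-Z=(1-\gamma_Y)\xi+\E'[(\kappa-1)x]+\E'[x-(Z-\bar Z)] .
\]
We have $0\le1-\gamma_Y\le\E[\theta\mid Y]/\pi$. H\"older's inequality, \eqref{xZ} and \eqref{mom} now give
\begin{equation}\label{gauss}
\E|\xi-Z|_\II^2\le CT ,
\end{equation}
which is the last claim of (b).

\medskip\noindent\emph{The covariance.} Let $|v|_\II=1$ and $u=\II v$. Then $u^T\Sigma u=u\cdot v=1$ and $u\cdot Z=\zeta_v$. Also $|u\cdot y|\le|y|_\II$ for all $y$. Expanding the square,
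\begin{equation}\label{square}
u^TP^*u=\E\big(u\cdot(\xi-Z)\big)^2+2\,\E\big[(u\cdot\xi)\zeta_v\big]-1 .
\end{equation}
The first term is at most $CT$ by \eqref{gauss}.

For the second term we use the map $\Phi$ from the proof of Theorem \ref{thm:lower}(a). We have $|u\cdot(\xi-\Phi)|\le\theta^2|\xi|_\II\le T|\xi|_\II^3$. By \eqref{mom}, replacing $\xi$ by $\Phi$ changes the term by at most $CT$. By \eqref{ibp}, $\E[(u\cdot\Phi)\zeta_v]=\E[u^T\tilde\Lambda v]$. Formulas \eqref{dlog} and \eqref{dphi} show that $\tilde\Lambda v-v+\frac12\xi\times v$ is a linear combination, with bounded coefficients, of
\[
\theta^2v,\qquad(\xi\cdot v)\,\xi,\qquad\theta\,\xi\times v .
\]
Each of these vectors has $|\cdot|_\II$ norm at most $2T|\xi|_\II^2$; for the third we use \eqref{cross}. The term $\frac12\xi\times v$ has mean zero. Hence $|\E[(u\cdot\xi)\zeta_v]-1|\le CT$, and \eqref{square} gives $|u^TP^*u-1|\le CT$. This is \eqref{two}.

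\medskip\noindent\emph{Part (c).} The filter $\hat R^*$ is a Bayes estimator with constant risk, so it is minimax. The inequality is then the trace of \eqref{two}.

To see that its order is optimal, take $n=3$, $q_2=0$, $q_3=\tau$ and $d_3=0$. Let $d_1,d_2$ be $K$ times the first two basis vectors, and let $K\to\infty$. Then $T\to3\tau$, and the error $RO$ of the Gram-Schmidt estimator $O^T$ tends to $U_\tau$. Away from the cut locus, the generator of $U$ maps $\theta^2$ to $1+2\gamma=3-\theta^2/6+O(\theta^4)$. Dynkin's formula, iterated on a smooth function equal to $\theta^2$ near the identity, gives
\[
\E|\log U_\tau|^2=3\tau-\tau^2/4+O(\tau^3).
\]
For $K$ large enough, the minimax risk is therefore at most $T-T^2/36+O(T^3)$. \qed

\section{Links with Invariant Kalman filtering}\label{sec:iekf}

The IEKF \cite{IEKF} linearizes the right-invariant error. Between two measurements, this linearized error is driven only by the gyroscope noise, rotated into the fixed frame. By isotropy, its covariance increases by $q_kI_3$ whatever the trajectory. At a measurement, the linearized observation matrix is $(d_k)_\times$ up to sign. The covariance $\Sigma_k$ returned by the filter therefore obeys
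\[
\Sigma_k^{-1}=(\Sigma_{k-1}+q_kI_3)^{-1}+(d_k)_\times^T(d_k)_\times .
\]
In information form, started from zero information, this is \eqref{ric}. Since $\II+I_3\preceq(1+T)\II$, Theorems \ref{thm:lower} and \ref{thm:upper} give the following.

\begin{prop}
For the system \eqref{dyn}, \eqref{meas}, let $\Sigma$ be the covariance returned at time $t_n$ by the IEKF started from zero information, and suppose that $T=\Tr\Sigma$ is finite. The averaged error covariance of every unbiased estimator satisfies
\[
P\succeq\frac{(1-\frac18\Tr P)_+^2}{1+T}\,\Sigma ,
\]
and the unbiased estimator $\hat R^*$ satisfies $P^*\preceq(1+CT)\Sigma$.
\end{prop}

Bonnabel and Barrau expected gyroscope noise to separate the Cram\'er-Rao bound from the IEKF covariance. Under isotropic noise, the separation is at most of the order of the curvature terms that are already neglected in the noise-free case. Note that the proposition concerns the matrix that the IEKF computes. We do not claim that the IEKF estimate itself always has this accuracy.

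\section{Conclusion}

We have extended the intrinsic Cram\'er-Rao bound on $SO(3)$ to biased estimators and to isotropic gyroscope noise, with no neglected term, for a uniform initial attitude. For isotropic Gaussian vector measurements, the bound is computed online by the IEKF. It then gives the covariance of the optimal filter up to a relative error of order $\Tr\Sigma$, uniformly over all such systems, and this order is the best possible.

We have not tried to optimize the constant $C$. The isotropy of both noises and the absence of gyroscope bias are used throughout Section \ref{sec:upper}. It would be interesting to know whether an absolute constant survives without these assumptions, or on other groups used in navigation.

\end{document}
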